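\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[A Maximum Principle for Carleman Linearization]
{A Maximum Principle for Finite-Section Approximations of Carleman Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carleman linearization replaces a nonlinear dynamical system by an infinite linear system, which has to be truncated before it can be solved. For a scalar system with an equilibrium at the origin and factorially decaying Maclaurin coefficients, Chen, Motee and Sun proved that the truncation error decays exponentially on an explicit time range. We give a short proof of their theorem, with the same constants, from an elementary maximum principle. The principle also yields their error bound for the Carleman-Fourier linearization of a system governed by a trigonometric polynomial. Since it does not use triangularity of the state matrix, it further proves short-time exponential convergence when the origin is not an equilibrium, as they conjectured.
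\end{abstract}

\maketitle

\section{Introduction}

Linear models of nonlinear dynamics are used in control, in reachability analysis and in quantum algorithms, and each of these uses calls for an explicit bound on the modeling error \cite{Amini, BC, FP, Liu}. In this paper, we study such bounds for the dynamical system
\begin{equation}\label{system}
\frac{dx}{dt}=f(x)\ \ {\rm with}\ \ x(0)=x_0,
\end{equation}
where $t\ge 0$, the state $x(t)$ is a complex number, and $f$ is analytic around the origin.

\medskip

The {\bf Carleman linearization} \cite{Carleman} of \eqref{system} is the infinite linear system satisfied by the powers $x^k$, $k\ge 1$. Discarding the powers above $N$ gives its {\bf finite-section approximation} of order $N$. The obstacle in estimating the error is that the $k$-th row of the state matrix carries a factor $k$, so the matrix is unbounded. Chen, Motee and Sun \cite[Theorem 2.1]{CMS} proved an explicit exponential error bound on a finite time range when $f(0)=0$ and the Maclaurin coefficients of $f$ decay factorially; see Theorem \ref{main.thm}. Our purpose is to give a simpler proof of this result.

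The proof in \cite{CMS} follows Amini, Zheng, Sun and Motee \cite{Amini}. After bounding the trajectory, it applies variation of constants to each row, estimates the discarded tails, and rescales the errors. A backward induction through the triangular system then produces the factors $N^{N-k}/(N-k)!$, which are handled by Stirling's inequality. Factors of the same kind appear in the recent estimate \cite[Theorem 3.1]{CSM}. For polynomial vector fields, Forets and Pouly \cite{FP} use iterated integrals or generating functions for path sums, and Boreale and Collodi \cite{BC} use a Dyson--Duhamel expansion.

\medskip

From \cite{Amini, CMS} we keep only the equations for the errors and the Gronwall bound on the trajectory. The remaining steps are replaced by one observation. We measure the error in the $k$-th power against $\rho(t)^k$, where $\rho$ is a {\bf growing radius}. Differentiating $\rho^k$ produces exactly the factor $k$ in the $k$-th row. Consequently, the weighted error of a retained power cannot exceed the largest weighted error of a discarded one; see Lemma \ref{max.lem}. The error of a discarded power is $x^k$ itself, with $k>N$, and this is exponentially small compared with $\rho^k$.

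The ingredients of this argument have a long history. Majorant series go back to Cauchy, and radii that vary with time are familiar from the work of Ovsyannikov and Nirenberg on the Cauchy--Kowalewski theorem; see \cite{Nirenberg}. Dividing by a positive supersolution is a standard way to obtain a maximum principle \cite{PW}. In the Carleman literature, the estimate closest in form to ours that we know is due to Wu and Li \cite[Theorem 2.1 and Remark 2.2]{WL}. They treat stable polynomial iterations in discrete time, using a scalar majorant and two fixed radii.

\medskip

The same lemma has two further consequences. First, the finite sections converge exponentially for a short time even if $f(0)\ne 0$, provided that $x_0$ lies inside the disc of convergence of $f$. This was conjectured for small $f(0)$ at the end of \cite[Section 2]{CMS}. Second, for a trigonometric polynomial $f$, we recover the error bound for the {\bf Carleman-Fourier linearization} that is quoted in \cite[Theorem 4.1]{CMS} from \cite{CMS24}. No result from the papers above is used in our proofs.

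\smallskip

The paper is organized as follows. Section \ref{Carleman.section} states the error bounds for Carleman linearization, and Section \ref{CF.section} states those for Carleman-Fourier linearization. Section \ref{case.section} evaluates them on the example of \cite{CMS}. The complete proof of Theorem \ref{main.thm} is in Appendix \ref{proof.section}, and the two further consequences are proved in Appendices \ref{drift.section} and \ref{CFproof.section}.

\section{Carleman Linearization}\label{Carleman.section}

In this section, we write $f(x)=\sum_{n=0}^\infty c_nx^n$. By the chain rule, a solution of \eqref{system} in the disc of convergence satisfies
\begin{equation}\label{Carleman.eq}
\frac{dx^k}{dt}=k\sum_{n=0}^\infty c_n\,x^{k+n-1},\ \ k\ge 1.
\end{equation}
The finite-section approximation of order $N\ge 1$ is the linear system
\begin{equation}\label{section.eq}
\frac{dx_{k,N}}{dt}=k\sum_{n=0}^\infty c_n\,x_{k+n-1,N}
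\ \ {\rm with}\ \ x_{k,N}(0)=x_0^k,\ \ 1\le k\le N,
\end{equation}
where by convention $x_{0,N}=1$ and $x_{k,N}=0$ for $k>N$. The following theorem is \cite[Theorem 2.1]{CMS}. When $x_0=0$, the logarithm in it is read as $+\infty$.

\begin{theorem}\label{main.thm}
Suppose that $c_0=0$ and that, for some $C_0,R_0>0$,
\begin{equation}\label{coefficients}
|c_n|\le C_0\frac{R_0^{n-1}}{n!},\ \ n\ge 1.
\end{equation}
Set $\tilde R_0=\max(1,R_0|x_0|e^2)$ and
\begin{equation}\label{Tstar}
T^*=\frac{\tilde R_0}{C_0(\tilde R_0+1)e^{\tilde R_0}}
\min\Big(\ln\frac{\tilde R_0}{eR_0|x_0|},\,2\Big).
\end{equation}
Then for all $0\le t\le T^*$ and $N\ge 1$,
\begin{equation}\label{main.eq}
|x_{1,N}(t)-x(t)|\le
\frac{\tilde R_0e^{\tilde R_0}}{\sqrt{2\pi}R_0}N^{-3/2}
\Big(\frac{R_0|x_0|e}{\tilde R_0}\,e^{C_0(1+1/\tilde R_0)e^{\tilde R_0}t}\Big)^N.
\end{equation}
\end{theorem}

Our proof passes through a more general estimate, from which \eqref{main.eq} follows by a choice of the parameters $r$ and $L$.

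\begin{theorem}\label{radius.thm}
Suppose that $c_0=0$ and $\sum_{n=1}^\infty|c_n|r^{n-1}\le L$ for some $r,L>0$. If $T\ge 0$ and $q:=|x_0|e^{LT}/r<1$, then the solution of \eqref{system} exists on $[0,T]$, and
\begin{equation}\label{radius.eq}
|x_{1,N}(T)-x(T)|\le r(1-e^{-LT})\,q^{N+1},\ \ N\ge 1.
\end{equation}
\end{theorem}

With that choice of parameters, the base of the $N$-th power in \eqref{main.eq} equals $eq$. Thus \eqref{radius.eq} also improves the convergence rate by a factor $e$.

\medskip

When $c_0\ne 0$, the system \eqref{section.eq} is no longer upper triangular. Our argument then needs only a different growing radius.

\begin{theorem}\label{drift.thm}
Suppose that $\sum_{n=0}^\infty|c_n|r^n\le K$ for some $r,K>0$. If $T\ge 0$ and $q:=(|x_0|+KT)/r<1$, then the solution of \eqref{system} exists on $[0,T]$, and
\begin{equation}\label{drift.eq}
|x_{1,N}(T)-x(T)|\le KT\,q^{N+1},\ \ N\ge 1.
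\end{equation}
\end{theorem}

A trigonometric polynomial is entire, so for such an $f$ any $r>|x_0|$ may be used. The finite sections then converge exponentially for $0\le t<(r-|x_0|)/K$, whatever the value of $f(0)$. This confirms the finite-time conjecture in \cite[Section 2]{CMS}. Error bounds in the presence of a constant term are known in other settings, including forced dissipative quadratic systems \cite{Liu} and pivot-shifted systems \cite{WJVD}. In \cite{CSM}, exponential convergence is proved for a modified lifting, in which an extra state variable restores the block triangular form. Theorem \ref{drift.thm} concerns the unmodified system \eqref{section.eq}.

\section{Carleman-Fourier Linearization}\label{CF.section}

In this section, the governing function in \eqref{system} is a nonzero trigonometric polynomial
\begin{equation}\label{trig}
f(x)=\sum_{m=-M}^M g_me^{imx}.
\end{equation}
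For a pair $\alpha=(\alpha_1,\alpha_2)$ of nonnegative integers, put $|\alpha|=\alpha_1+\alpha_2$ and $y_\alpha=e^{i(\alpha_1-\alpha_2)x}$. The Carleman-Fourier linearization of \cite{CMS24, CMS} is the system
\begin{equation}\label{CF.eq}
\frac{dy_\alpha}{dt}=i(\alpha_1-\alpha_2)\Big(g_0y_\alpha+
\sum_{m=1}^M\big(g_my_{\alpha+(m,0)}+g_{-m}y_{\alpha+(0,m)}\big)\Big),\ \ |\alpha|\ge 1.
\end{equation}
Its finite-section approximation $y_{\alpha,N}$, $1\le|\alpha|\le N$, solves the same equations with the same initial values, under the convention that $y_{\alpha,N}=0$ for $|\alpha|>N$. We write
\[
y_{1,N}^+=y_{(1,0),N},\qquad y_{1,N}^-=y_{(0,1),N},\qquad w_0=e^{|\Im x_0|}.
\]
The following theorem is \cite[Theorem 4.1]{CMS}.

\begin{theorem}\label{CF.thm}
Let $f$ be as in \eqref{trig}, and suppose that $R>e$ and $|\Im x_0|<\ln R-1$. Set $\gamma=(e-1)/(2e-1)$,
\[
D=2\max\big(|g_0|,\,(|g_1|+|g_{-1}|)R,\,\ldots,\,(|g_M|+|g_{-M}|)R^M\big),
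\]
and
\[
C_1=\frac{1}{\sqrt{2\pi}(e-1)}
\exp\Big(\frac{3e-1}{2e-1}\big(|\Im x_0|+\ln R\big)-\frac{e}{2e-1}\Big).
\]
Then for all $0\le t\le T_{CF}^*:=\frac{\gamma}{D}\ln\frac{R}{ew_0}$ and $N\ge 1$,
\begin{equation}\label{CF.thm.eq}
\big|y_{1,N}^\pm(t)e^{\mp ix(t)}-1\big|
\le C_1N^{-3/2}e^{DNt}\Big(\frac{ew_0}{R}\Big)^{\gamma N}.
\end{equation}
\end{theorem}

We derive it from the counterpart of Theorem \ref{radius.thm}.

\begin{theorem}\label{CFradius.thm}
Let $f$ be as in \eqref{trig}, and suppose that
\[
|g_0|+\sum_{m=1}^M(|g_m|+|g_{-m}|)r^m\le L
\]
for some $r,L>0$. If $T\ge 0$ and $q:=w_0e^{LT}/r<1$, then the solution of \eqref{system} exists on $[0,T]$, and
\begin{equation}\label{CFradius.eq}
\big|y_{1,N}^\pm(T)e^{\mp ix(T)}-1\big|\le w_0^2e^{LT}(e^{LT}-1)\,q^N,\ \ N\ge 1.
\end{equation}
\end{theorem}

\section{A Case Study}\label{case.section}

In this section, we evaluate the bounds for the governing function $f(x)=a(1-be^{ix})$, $|a|=1$, studied in \cite{CMS}.

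Let $b=1$ and $0<|x_0|\le e^{-2}$. Theorem \ref{main.thm} applies with $C_0=R_0=\tilde R_0=1$, and gives the convergence rate $e|x_0|e^{2et}$ on a time range of length at most $1/e$. Theorem \ref{radius.thm}, with $r=1$ and $L=e-1$, gives the rate $|x_0|e^{(e-1)t}$ for
\[
0\le t<\frac{1}{e-1}\ln\frac{1}{|x_0|}.
\]
This range grows without bound as $x_0$ approaches the equilibrium.

For arbitrary $b\in{\mathbb C}$ and $|x_0|<1$, Theorem \ref{drift.thm} with $r=1$ gives exponential convergence for
\[
0\le t<\frac{1-|x_0|}{|1-b|+(e-1)|b|}.
\]

For the Carleman-Fourier linearization with $b=1$ and real $x_0$, Theorem \ref{CFradius.thm} with $r=4$ and $L=5$ gives exponential convergence for $0\le t<(\ln 4)/5\approx 0.277$. The guaranteed range reported in \cite[Section 5]{CMS} is about $0.0524$, and the exact range found there for $a=1$ is $\pi/3$. So our time ranges, though longer, are in general not sharp.

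\appendix

\section{Proof of Theorems \ref{main.thm} and \ref{radius.thm}}\label{proof.section}

We begin with the maximum principle.

\begin{lemma}\label{max.lem}
Let $N\ge 1$, $\epsilon\ge 0$ and $b_n\ge 0$ for $n\ge 0$. Let $\rho$ be a positive $C^1$ function on $[0,T]$ with
\begin{equation}\label{super}
\sum_{n=0}^\infty b_n\rho^n\le\rho'.
\end{equation}
Let $u_k$, $k\ge 0$, be nonnegative continuous functions on $[0,T]$ such that
\begin{equation}\label{sub}
u_k(t)\le k\int_0^t\sum_{n=0}^\infty b_nu_{k+n-1}(s)\,ds\ \ {\rm for}\ \ 1\le k\le N,
\end{equation}
and $u_k\le\epsilon\rho^k$ for all other $k$. Then $u_1(T)\le\epsilon\big(\rho(T)-\rho(0)\big)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the larger of $\epsilon$ and the maximum of $u_k(t)/\rho(t)^k$ over $1\le k\le N$ and $0\le t\le T$. Then $u_k\le\mu\rho^k$ for every $k\ge 0$. Inserting this in \eqref{sub} and using \eqref{super}, we get
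\begin{equation}\label{key}
u_k(t)\le\mu\int_0^tk\rho^{k-1}\rho'\,ds=\mu\big(\rho(t)^k-\rho(0)^k\big),\ \ 1\le k\le N.
\end{equation}
If $\mu>\epsilon$, then $u_k(t)=\mu\rho(t)^k$ for some $1\le k\le N$ and some $t$, which contradicts \eqref{key} because $\mu\rho(0)^k>0$. Hence $\mu=\epsilon$, and \eqref{key} with $k=1$ and $t=T$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{radius.thm}]
Take $b_n=|c_n|$ and $\rho(t)=re^{-L(T-t)}$. On $[0,T]$ we have $\rho\le r$, so $\sum_nb_n\rho^n\le L\rho=\rho'$, which is \eqref{super}.

As long as $t\le T$ and the solution stays in the disc $|x|<r$, we have $|dx/dt|\le L|x|$, and Gronwall's inequality gives
\[
|x(t)|\le|x_0|e^{Lt}=q\rho(t)\le qr.
\]
Since $q<1$, the solution cannot approach the boundary of the disc. It therefore exists and obeys this bound on all of $[0,T]$.

Put $u_k=|x^k-x_{k,N}|$ for $k\ge 0$. Subtracting \eqref{section.eq} from \eqref{Carleman.eq} and integrating gives \eqref{sub}. Moreover $u_0=0$, and $u_k=|x|^k\le q^{N+1}\rho^k$ for $k>N$. Lemma \ref{max.lem} with $\epsilon=q^{N+1}$ now gives \eqref{radius.eq}.
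\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Take $r=\tilde R_0/R_0$ and $L=C_0(1+1/\tilde R_0)e^{\tilde R_0}$. By \eqref{coefficients},
\[
\sum_{n=1}^\infty|c_n|r^{n-1}\le C_0e^{\tilde R_0}/\tilde R_0\le L.
\]
For $0\le t\le T^*$, \eqref{Tstar} gives $q:=|x_0|e^{Lt}/r\le 1/e$. We apply Theorem \ref{radius.thm} with $T=t$. Since $\sqrt{2\pi}<e\le e^{\tilde R_0}$ and $N^{3/2}\le e^N$, we obtain
\[
|x_{1,N}(t)-x(t)|\le rq^N\le\frac{re^{\tilde R_0}}{\sqrt{2\pi}}N^{-3/2}(eq)^N,
\]
which is \eqref{main.eq}.
\end{proof}

\section{Proof of Theorem \ref{drift.thm}}\label{drift.section}

Take $b_n=|c_n|$ and $\rho(t)=r-K(T-t)$. On $[0,T]$ we have $0<\rho\le r$, so $\sum_nb_n\rho^n\le K=\rho'$. As long as $t\le T$ and the solution stays in the disc $|x|<r$, we have $|dx/dt|\le K$, and hence
\[
|x(t)|\le|x_0|+Kt=qr-K(T-t)\le q\rho(t)\le qr.
\]
The solution therefore exists and obeys this bound on $[0,T]$. As in the proof of Theorem \ref{radius.thm}, the functions $u_k=|x^k-x_{k,N}|$ satisfy the hypotheses of Lemma \ref{max.lem} with $\epsilon=q^{N+1}$. Since $\rho(T)-\rho(0)=KT$, the lemma gives \eqref{drift.eq}. \qed

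\section{Proof of Theorems \ref{CF.thm} and \ref{CFradius.thm}}\label{CFproof.section}

\begin{proof}[Proof of Theorem \ref{CFradius.thm}]
Take $b_1=|g_0|$, $b_{m+1}=|g_m|+|g_{-m}|$ for $1\le m\le M$, and $b_n=0$ otherwise. Then $\rho(t)=re^{-L(T-t)}$ satisfies \eqref{super}.

In the strip $|\Im x|<\ln r$ we have $|f|\le L$. As long as $t\le T$ and the solution stays in this strip, it follows that $|x(t)-x_0|\le Lt$, and so
\begin{equation}\label{strip}
e^{|\Im x(t)|}\le w_0e^{Lt}=q\rho(t)\le qr.
\end{equation}
The solution thus stays in a compact subset of the strip. Hence it exists and obeys \eqref{strip} on $[0,T]$.

Put $u_0=0$ and $u_k=\max_{|\alpha|=k}|y_\alpha-y_{\alpha,N}|$ for $k\ge 1$. Since $|\alpha_1-\alpha_2|\le|\alpha|$, subtracting the finite section from \eqref{CF.eq} and integrating gives \eqref{sub}. For $k>N$, \eqref{strip} gives $u_k\le e^{k|\Im x|}\le q^{N+1}\rho^k$. By Lemma \ref{max.lem},
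\[
\big|y_{1,N}^\pm(T)-e^{\pm ix(T)}\big|\le r(1-e^{-LT})q^{N+1}=w_0(e^{LT}-1)q^N.
\]
Multiplying by $|e^{\mp ix(T)}|\le w_0e^{LT}$ proves \eqref{CFradius.eq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{CF.thm}]
We use Theorem \ref{CFradius.thm} with $r=R/2$, $L=D$ and $T=t$. Its hypothesis on the coefficients holds because $(D/2)\sum_{m\ge 0}2^{-m}=D$. Put $\theta=ew_0/R<1$ and $v=e^{Dt}\ge 1$. The condition $t\le T_{CF}^*$ says that $v\theta^\gamma\le 1$. Hence
\[
q=(2/e)v\theta\le(2/e)v\theta^\gamma<1.
\]

It remains to compare constants. By elementary calculus, $(v-1)/v^3\le 4/27$ and
\[
N^{3/2}(2/e)^N\le\Big(\frac{3}{2e(1-\ln 2)}\Big)^{3/2}<2^{3/2}<3.
\]
Therefore \eqref{CFradius.eq} gives
\begin{equation}\label{almost}
\big|y_{1,N}^\pm(t)e^{\mp ix(t)}-1\big|\le\frac49\,w_0^2v^4\,N^{-3/2}(v\theta^\gamma)^N.
\end{equation}
On the other hand, $(3e-1)/(2e-1)=2-\gamma$, $e/(2e-1)=1-\gamma$ and $w_0R=ew_0^2/\theta$. As $w_0\ge 1$ and $\gamma<2/5$, we get
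\[
C_1=\frac{e}{\sqrt{2\pi}(e-1)}\Big(\frac{w_0^2}{\theta}\Big)^{2-\gamma}
\ge\frac12\,w_0^2\theta^{-4\gamma}\ge\frac12\,w_0^2v^4.
\]
Together with \eqref{almost}, this proves \eqref{CF.thm.eq}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Amini} A. Amini, C. Zheng, Q. Sun and N. Motee,
Carleman linearization of nonlinear systems and its finite-section approximations,
arXiv:2207.07755, 2022.

\bibitem{BC} M. Boreale and L. Collodi,
New convergence results for Carleman linearization,
arXiv:2606.24473, 2026.

\bibitem{Carleman} T. Carleman,
Application de la th\'eorie des \'equations int\'egrales lin\'eaires aux syst\`emes d'\'equations diff\'erentielles non lin\'eaires,
{\em Acta Math.} {\bf 59} (1932), 63--87.

\bibitem{CMS24} P. Chen, N. Motee and Q. Sun,
Carleman-Fourier linearization of complex dynamical systems: convergence and explicit error bounds,
arXiv:2411.11598, 2024.

\bibitem{CMS} P. Chen, N. Motee and Q. Sun,
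Beyond Carleman linearization of nonlinear dynamical system: insights from a case study,
arXiv:2511.07805, 2025.

\bibitem{CSM} P. Chen, Q. Sun and N. Motee,
Second-type Carleman linearization of equivariant dynamical systems with permutation symmetry,
arXiv:2612.15962, 2026.

\bibitem{FP} M. Forets and A. Pouly,
Explicit error bounds for Carleman linearization,
arXiv:1711.02552, 2017.

\bibitem{Liu} J.-P. Liu, H. \O. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa and A. M. Childs,
Efficient quantum algorithm for dissipative nonlinear differential equations,
{\em Proc. Natl. Acad. Sci. USA} {\bf 118} (2021), e2026805118.

\bibitem{Nirenberg} L. Nirenberg,
An abstract form of the nonlinear Cauchy-Kowalewski theorem,
{\em J. Differential Geom.} {\bf 6} (1972), 561--576.

\bibitem{PW} M. H. Protter and H. F. Weinberger,
{\em Maximum Principles in Differential Equations},
Prentice-Hall, 1967.

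\bibitem{WJVD} K. Wang, Z. Jia, S. Veerapaneni and Z. Ding,
Quantum algorithms for nonlinear differential equations via pivot-shifted Carleman linearization,
arXiv:2605.20071, 2026.

\bibitem{WL} H.-C. Wu and X. Li,
Sparse Carleman embeddings for nonlinear discrete dynamical systems,
arXiv:2610.35824, 2026.

\end{thebibliography}

\end{document}
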